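# How many test assets can the Hansen-Jagannathan distance handle?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many test assets $N$ can be used to measure and rank the misspecification of linear stochastic discount factor (SDF) models with $T$ observations. We assume stationary $\beta$-mixing data, a uniform eighth-moment condition on portfolios and factors, a bounded average variance and maximal Sharpe ratio, a covariance matrix bounded from below, and strongly identified SDF parameters. There may be any number of latent factors of any strength, and the pricing errors may point in any direction.

The minimax error for the Hansen-Jagannathan distance, the difference of two distances and the SDF parameters is $T^{-1/2}+T^{-c\sqrt{T/N}}$, where the upper and lower bounds have different constants $c$. Uniformly consistent estimation is therefore possible if and only if $N=o(T\log^2T)$. For the ridge-regularized distance with parameter $\gamma$, the ratio $T/N$ becomes $T/N+\gamma T$.

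If the observed factors are pervasive and the residual covariance has eigenvalues at most $\Lambda$, the second term is multiplied by $\sqrt{\Lambda/N}$ for unregularized differences and SDF parameters. The optimal rate of model comparison can then exhibit double descent in $N$. A difference can be estimable at rate $\sqrt T$ while neither distance is consistently estimable. The estimators attaining these rates use the constants in the assumptions and are not designed for fast computation.

**Keywords:** asset pricing models, misspecification, minimax rates, regularization, model comparison, U-statistics

**JEL Codes:** C13, C58, G12

## 1 Introduction

Competing asset pricing models are usually all misspecified, and the distance of Hansen and Jagannathan (1997) is the standard way to rank them. Kan and Robotti (2008, 2009) provide the inference for a fixed number of test assets. Applications now use hundreds or thousands of assets, often more than the number of dates.

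Carrasco and Nokho (2026) address this situation by regularizing the weighting matrix. Their $\sqrt T$ theory places no restriction on $N$. In exchange, it uses a source condition that aligns pricing errors with the leading eigenvectors of the covariance matrix. Lemma 1 below shows that this condition, combined with their factor structure, forces the distance to zero. It therefore remains to be seen what the data can reveal about a misspecification that does not vanish.

This paper answers that question without a source condition. It makes three contributions, under the moment, mixing and identification conditions of Assumption 1.

First, we find the largest usable cross-section. Distances, their differences and the SDF parameters can be estimated uniformly consistently if and only if
$$N=o(T\log^2T).$$
More precisely, the minimax error is $T^{-1/2}+T^{-c\sqrt{T/N}}$, up to the value of $c$. The upper bound allows serial dependence, non-Gaussian returns and a condition number of order $N$. The lower bound already holds for i.i.d. Gaussian returns, and it also applies to the mere choice of the better model.

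Second, we treat the ridge-regularized distance as a target in its own right, following its interpretation by Carrasco and Nokho as a distance with trading frictions. With friction $\gamma$, it is uniformly consistently estimable if and only if $(\gamma+1/N)\,T\log^2T\to\infty$. Frictions well below $1/T$ can thus be handled for any $N$.

Third, we make precise their observation that differences of distances behave better than levels. Suppose the factors are pervasive and the residual covariance has eigenvalues at most $\Lambda$. The minimax error of the difference is then
$$T^{-1/2}+\sqrt{\Lambda/N}\;T^{-c\sqrt{T/N}},$$
again up to $c$. When $\Lambda$ grows as a fractional power of $N$, the rate $\sqrt T$ is lost after $N$ passes $T$ and recovered when $N$ reaches $\Lambda T$. No choice of regularization removes this hump.

Our work is connected to two literatures. In finance, Barillas and Shanken (2017) show that test assets do not affect the ranking of models with traded factors, and Barillas, Kan, Robotti and Shanken (2020) treat non-traded factors through mimicking portfolios. Theorem 2 measures how much of this irrelevance survives for pervasive non-traded factors. Giglio and Xiu (2021) estimate risk premia under strong latent factors. Da, Nagel and Xiu (2023) and Didisheim, Ke, Kelly and Malamud (2024) study the Sharpe ratio that an investor can attain from data. We estimate a population value, which does not require learning the portfolio that attains it.

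In statistics, the closest work concerns regression functionals with unknown design covariance: Verzelen and Gassiat (2018), Kong and Valiant (2018), Chen, Liu and Mukherjee (2024), and Lu (2026). Hong, Li and Pan (2026) study quadratic forms in the precision matrix when the dimension exceeds the sample size. Lu obtains the exact minimax exponent for a regression coefficient, assuming a fixed condition number, independent standardized design entries and proportional dimension. His exponent decays like the inverse square root of the condition number, and our lower bound reflects the same phenomenon for a diverging condition number. With a market factor, however, the condition number is of order $N$, so bounds based on it are uninformative. We show that $N/T$ takes its place.

Several ideas in the proofs are borrowed. Approximating an inverse by a polynomial and estimating the monomials without bias is the method of Kong and Valiant (2018). Preconditioning such U-statistics on a separate sample follows Robins, Li, Tchetgen and van der Vaart (2008) and Liu, Mukherjee, Newey and Robins (2017). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999); see also Wu and Yang (2016). Our main technical tool, Lemma 3, bounds the variance of a U-statistic of order $k$ with a factor $C^k$, in place of the factor $k^{O(k)}$ of Kong and Valiant. It gives both the upper and the lower bound, and it is what makes the threshold exact.

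Section 2 presents the framework. Section 3 constructs the estimator and derives the optimal rate. Section 4 studies model comparison with pervasive factors, and Section 5 concludes. All proofs are in the supplementary appendix.

## 2 Misspecified models with many test assets

### 2.1 Pricing errors and assumptions

Let $r_t$ be a vector of $N\ge2$ excess returns and $f_t$ a vector of $K$ factors, observed for $t=1,\dots,T$. Their means are $\mu_2$ and $\mu_1$, their covariance matrices are $V_{22}$ and $V_{11}$, and $V_{21}=\operatorname{Cov}(r_t,f_t)$. A model $m\in\{a,b\}$ is a nonempty subset of $\{1,\dots,K\}$, with SDF $1-(f_{m,t}-Ef_{m,t})'\theta$. The two models may be nested, overlapping or disjoint.

For $\gamma\in[0,1]$, set $\kappa=N\gamma$ and
$$H=[\mu_2,\;V_{21}]'\,(V_{22}+\kappa I)^{-1}\,[\mu_2,\;V_{21}],$$
with rows and columns indexed by $0,1,\dots,K$. The pseudo-true parameter, the squared distance and the comparison criterion are
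$$\theta_m=H_{mm}^{-1}H_{m0},\qquad \delta_m^2=H_{00}-H_{0m}H_{mm}^{-1}H_{m0},\qquad \Delta=\delta_a^2-\delta_b^2. \tag{1}$$
For $\gamma=0$, $\delta_m$ is the modified Hansen-Jagannathan distance of Kan and Robotti (2008). For $\gamma>0$ it is the ridge distance of Carrasco and Nokho (2026). Here $\gamma$ defines the target and is not a tuning parameter.

We write $\|y\|_p=(E|y|^p)^{1/p}$ for a random variable, and $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 1.** *For a constant $L\ge1$:*

*(i) $(f_t,r_t)$ is strictly stationary, with $\beta$-mixing coefficients $\beta_x(h)\le Lh^{-3}$.*

*(ii) $E\|f_t\|^2\le L$, and every linear combination $y$ of $1$, $f_t$ and $r_t$ satisfies $\|y\|_8\le L\|y\|_2$.*

*(iii) $\operatorname{tr}V_{22}\le LN$, $\;V_{22}\succeq I/L$, and $\mu_2'V_{22}^{-1}\mu_2\le L$.*

*(iv) $H_{mm}\succeq I/L$ for $m=a,b$.*

Part (ii) controls the tails of every portfolio. Part (iii) says that the average asset has bounded variance, that no asset is nearly redundant, and that there is no near-arbitrage. Part (iv) excludes weak identification of $\theta_m$.

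Let $\mathcal P$ be the set of laws satisfying Assumption 1. The constants $K$ and $L$ are fixed and known, while $N$ and $\gamma$ may depend on $T$ in any way. All $O_p$ statements are uniform over the class under consideration. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$ and $L$.

The next lemma explains why we avoid a source condition. Let $\beta=V_{21}V_{11}^{-1}$ and $\Sigma_\epsilon=V_{22}-\beta V_{11}\beta'$.

**Lemma 1.** *Let $\gamma=0$, and let $\alpha$ and $\delta$ be the pricing errors and the distance of the model that uses all the factors. Suppose $\operatorname{tr}V_{22}=O(N)$ and $\alpha=(V_{22}/N)^2\phi$ with $\|\phi\|^2/N=O(1)$. Then $\delta^2=O(\|\Sigma_\epsilon\|/N)$.*

Carrasco and Nokho impose this source condition together with $\|\Sigma_\epsilon\|=o(N)$. When their norm bound is read as uniform in $N$, it follows that $\delta\to0$.

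### 2.2 Overview of the approach

The results depend on $N$ and $\gamma$ through
$$\xi=T/N+\gamma T .$$
Under the trace bound, at most of order $T$ eigenvalues of $V_{22}$ exceed $N/T$. The data reveal the covariance matrix, up to constant factors, down to that level. After normalizing returns by this rough estimate, the matrix to be inverted has condition number of order $1+1/\xi$, however many latent factors there are.

On the corresponding interval, a polynomial of degree $k$ approximates the inverse with relative error $\exp(-ck\sqrt\xi)$ when $\xi\le1$. Its monomials can be estimated without bias, with noise of order $C^k/\sqrt T$. Taking $k$ proportional to $\log T$ gives the error $T^{-c\sqrt\xi}$. Conversely, of order $T$ weak latent factors with variance of order $N/T$ conceal everything beyond degree $C\log T$.

## 3 Estimation of the distance and of the SDF parameters

### 3.1 Regularization as preconditioning

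Let $B=\lceil\log^2T\rceil$ and $\ell=\lfloor T/(6B)\rfloor$. Take $3B$ blocks of $\ell$ consecutive dates, separated by gaps of length $\ell$, and divide them into three groups of $B$ blocks. The first group is used only in Section 4. Let
$$S=E[r_tr_t'],\qquad \tau=N(1+\xi)/T=N/T+1+\kappa .$$

**Lemma 2.** *Under Assumption 1(i)–(iii), there is a matrix $M$, computed from the returns in the second group, such that with probability tending to one uniformly,*
$$S+\tau I\preceq M\preceq C(S+\tau I).$$
*On this event, $\operatorname{tr}(M^{-1}S)\le CT/(1+\xi)$. Moreover, the spectrum of $A=M^{-1/2}(S+\kappa I)M^{-1/2}$ lies in $[\lambda_*,1]$, where $\lambda_*=c_0\min(\xi,1)$ and $c_0\in(0,1/2]$ depends only on $L$.*

### 3.2 Removing the regularization bias

Let $g_t=(1,f_t')'$. We first estimate
$$\Gamma=E[g_tr_t'](S+\kappa I)^{-1}E[r_tg_t'].$$
Put $z_t=(g_t',\,r_t'M^{-1/2})'$ and $\Pi=\operatorname{diag}(0,I_N)$. For block $i$ of the third group, let
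$$Z_i=\frac1\ell\sum_{t\in\text{block }i}z_tz_t'+\operatorname{diag}(0,\kappa M^{-1}).$$
Write $\mathbb U_j$ for the average of an expression over all ordered $j$-tuples of distinct indices.

Given a polynomial $p$ of degree $k$ with $p(0)=1$, set $\varphi(x)=(1-p(x))/x=\sum_{l<k}\varphi_lx^l$. The estimator $\hat\Gamma$ is the upper-left $(K+1)\times(K+1)$ block of
$$\sum_{l=0}^{k-1}\varphi_l\;\mathbb U_{l+2}\big[Z_1\Pi Z_2\Pi\cdots\Pi Z_{l+2}\big]. \tag{2}$$
Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For constants $\xi_0\ge1$ and $\varepsilon>0$ fixed in the proof, we use
$$p(x)=(1-x)^k,\qquad k=\lceil c_0^{-1}\log T\rceil,\qquad\text{if }\xi\ge\xi_0, \tag{3}$$
$$p(x)=\mathsf T_k\Big(\frac{1+\lambda_*-2x}{1-\lambda_*}\Big)\Big/\mathsf T_k\Big(\frac{1+\lambda_*}{1-\lambda_*}\Big),\qquad k=\lfloor\varepsilon\log T\rfloor,\qquad\text{if }\xi<\xi_0. \tag{4}$$

Let $J$ be the matrix that maps $g_t$ to $(1,(f_t-\mu_1)')'$, and let $\Gamma^\circ=J\Gamma J'$. The Sherman–Morrison formula gives
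$$H_{ij}=\Gamma^\circ_{ij}+\frac{\Gamma^\circ_{i0}\Gamma^\circ_{0j}}{1-\Gamma_{00}},\qquad 1-\Gamma_{00}=\frac1{1+H_{00}}\ge\frac1{1+L}. \tag{5}$$
To define $\hat H$, insert $\hat\Gamma$ and the third-group mean of $f_t$ in (5), and replace the denominator by $1/(1+L)$ if it falls below that value. The estimators $\hat\theta_m$, $\hat\delta_m^2$ and $\hat\Delta$ then follow from (1). We set $\hat\theta_m$ and $\hat\delta_m^2$ to zero unless $\hat H_{mm}\succeq I/(2L)$.

**Proposition 1.** *Under Assumption 1(i)–(iii), there is $c_1>0$, depending only on $K$ and $L$, such that*
$$\|\hat H-H\|=O_p\big(T^{-1/2}+T^{-c_1\sqrt\xi}\big).$$

### 3.3 Indistinguishable economies

The lower bounds rest on two markets with the same covariance spectrum and different Sharpe ratios.

**Proposition 2.** *Let $T$ exceed an absolute constant, $k=\lceil2\log T\rceil$ and $n\ge32T+k+1$. Let $\underline\lambda\ge\max(1,\kappa)$, $\overline\lambda\ge2\underline\lambda$ and $0<\bar q\le1/2$. There are a diagonal $n\times n$ matrix $D$ and vectors $v^+,v^-\in\mathbb R^n$ with the following properties.*

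*1. The diagonal of $D$ consists of $32T$ entries equal to $\overline\lambda$, $k+1$ further entries in $[\underline\lambda,\overline\lambda]$, and ones. The vectors $v^\pm$ are supported on those $k+1$ coordinates.*

*2. The numbers $q^\pm=v^{\pm\prime}(D+\kappa I)^{-1}v^\pm$ satisfy*
$$q^++q^-=\bar q,\qquad |q^+-q^-|\ge\bar q\exp\Big(-4k\sqrt{\underline\lambda/\overline\lambda}\Big).$$

*3. For $s\in\mathbb R^T$, let $P_s^\pm$ be the law of $\{O(s_tv^\pm+\epsilon_t)\}_{t\le T}$, where the $\epsilon_t$ are i.i.d. $\mathcal N(0,D)$ and $O$ is an independent, uniformly distributed orthogonal matrix. Then*
$$\operatorname{TV}(P_s^+,P_s^-)\le\sqrt{k+1}\,\|s\|/T .$$

### 3.4 The optimal rate

We state the lower bounds for the simplest comparison, $K=2$, $a=\{1\}$ and $b=\{2\}$, with $L$ at least a sufficiently large absolute constant. We call this the *two-factor comparison*.

**Theorem 1.** *1. Uniformly over $\mathcal P$, for $m=a,b$,*
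$$|\hat\delta_m^2-\delta_m^2|+\|\hat\theta_m-\theta_m\|+|\hat\Delta-\Delta|=O_p\big(T^{-1/2}+T^{-c_1\sqrt\xi}\big).$$

*2. Consider the two-factor comparison. There is an absolute constant $c_2>0$ such that, with $R=c_2(T^{-1/2}+T^{-70\sqrt\xi})$, the following holds for all large $T$.*

- *Every estimator of $\delta_a^2$, of $\theta_a$ or of $\Delta$ errs by at least $R$, with probability at least $1/3$, under some i.i.d. Gaussian law in $\mathcal P$.*
- *Every selection rule picks the worse model, with probability at least $1/3$, under some such law with $|\Delta|\ge R$.*

Since $T^{-c\sqrt\xi}=\exp\big(-c\sqrt{\xi\log^2T}\big)$, the gap between the two exponents does not affect the threshold.

**Corollary 1.** *The condition $(\gamma+1/N)\,T\log^2T\to\infty$ is sufficient for uniformly consistent estimation of $\delta_m^2$, $\theta_m$ and $\Delta$ over $\mathcal P$. In the two-factor comparison it is also necessary for each of them. For the unregularized distance it reads $N=o(T\log^2T)$.*

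Theorem 1 also gives the rate $\sqrt T$ whenever $N/T$ is below a small constant.

The tail condition must be imposed on portfolios rather than asset by asset. Let $r_t=\epsilon_t+(N^{-1/2}+j_t)1_N$, where $\epsilon_t$ is standard normal and the independent shock $j_t$ equals $\pm1$ with probability $1/(2N)$ each and zero otherwise. Every individual return has bounded moments of all orders. With $\gamma=0$, we have $H_{00}=1/2$, against $H_{00}=1$ without the shock. If $N\ge T$, the sample contains no shock with probability at least $1/4$, so $H_{00}$ cannot be estimated consistently in both economies.

## 4 Comparison of two models with pervasive factors

We now take $\gamma=0$ and impose a factor structure on the union of the factors of the two models. Each model taken alone may omit strong factors.

**Assumption 2.** *For some $\Lambda\in[1,N]$, which may depend on $T$,*
$$V_{11}\succeq I/L,\qquad \beta'\beta\succeq(N/L)I,\qquad \|\Sigma_\epsilon\|\le\Lambda .$$

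Bounded $\Lambda$ is the approximate factor model of Chamberlain and Rothschild (1983). Carrasco and Nokho (2026) allow $\Lambda=o(N)$. Let $\mathcal P(\Lambda)$ be the set of laws satisfying Assumptions 1 and 2.

Pervasive factors are well tracked by the cross-sectional regression portfolios of Fama and MacBeth (1973). We therefore apply the estimator of Section 3 only to the tracking errors. Let $\hat\beta$ be the time-series OLS estimator from the first group of blocks, and set
$$W=\hat\beta(\hat\beta'\hat\beta)^{-1},\qquad u_t=f_t-W'r_t .$$
Holding $W$ fixed, let $H^u$ be the matrix $H$ with $u_t$ in place of $f_t$. Write $F=\{1,\dots,K\}$. Since $V_{21}=V_{22}W+\operatorname{Cov}(r_t,u_t)$,
$$H_{F0}=W'\mu_2+H^u_{F0},\qquad H_{FF}=V_{11}-\operatorname{Var}(u_t)+H^u_{FF}. \tag{6}$$
We estimate $H^u$ as in Section 3, and the other terms in (6) by sample moments from the third group. Because $H_{00}$ does not enter $\theta_m$ or $\Delta$, formula (1) yields estimators $\tilde\theta_m$ and $\tilde\Delta$. We set them to zero unless both estimated matrices $H_{mm}$ are at least $I/(2L)$. They do not use $\Lambda$.

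**Theorem 2.** *Let $\gamma=0$.*

*1. Uniformly over $\mathcal P(\Lambda)$,*
$$\|\tilde\theta_m-\theta_m\|+|\tilde\Delta-\Delta|=O_p\Big(T^{-1/2}+\sqrt{\Lambda/N}\;T^{-c_1\sqrt{T/N}}\Big).$$

*2. In the two-factor comparison, the conclusions of Theorem 1(2) for $\theta_a$, for $\Delta$ and for selection rules hold over $\mathcal P(\Lambda)$ with*
$$R=c_2\Big(T^{-1/2}+\sqrt{\Lambda/N}\;T^{-70\sqrt{T/N}}\Big).$$

*3. In the two-factor comparison, if $\min(N/T,\Lambda)\ge\log^2T$, neither $\delta_a^2$ nor $\delta_b^2$ is uniformly consistently estimable over $\mathcal P(\Lambda)$.*

When $\Lambda\ge\log^2T$ and $N\ge\Lambda T$, the difference is thus estimable at rate $\sqrt T$, although neither distance is consistently estimable. When $N$ grows as a power of $T$ other than the first, the two bounds agree up to a multiplicative constant.

**Corollary 2.** *In the two-factor comparison with $\gamma=0$, let $N\asymp T^\nu$ and $\Lambda=N^\rho$, with $\nu>0$ and $0<\rho<1$. The minimax error of $\Delta$ and of $\theta_a$ over $\mathcal P(\Lambda)$ has the following exact order in probability.*

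| Size of the cross-section | Minimax error |
|---|---|
| $\nu<1$ | $T^{-1/2}$ |
| $1<\nu<1/(1-\rho)$ | $T^{-\nu(1-\rho)/2}$ |
| $\nu\ge1/(1-\rho)$ | $T^{-1/2}$ |

The error can increase with $N$ because the target changes with the test assets. Additional assets allow better hedges of the omitted factors. These hedges affect the ranking, and beyond $N\asymp T\log^2T$ their prices cannot be learned. As $N$ grows further, diversification shrinks the risk that remains to be hedged. Unlike the double descent of the Moore–Penrose estimator noted by Carrasco and Nokho, this pattern applies to the best possible procedure.

## 5 Conclusion

Under Assumption 1, the Hansen-Jagannathan distance can be estimated with up to $o(T\log^2T)$ test assets and no more. The same limit applies to the ranking of models with general non-traded factors. With pervasive factors, a ranking can remain feasible beyond this limit, at a rate set by the strength of the omitted factors.

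Several questions remain open. We have not identified the optimal constant in the exponent. Our results give rates, without limiting distributions or adaptation to $L$. The estimator serves to establish what is attainable: neither the preconditioner nor the average in (2) is designed for fast computation, and we make no claim about samples of the usual size. Weakly identified SDF parameters are also outside our analysis.

## 6 Supplementary appendix

We use two standard facts.

**Coupling** (Berbee, 1979). Consider blocks of observations separated by at least $h$ dates. On an enlarged probability space there are independent blocks with the same marginal laws, each equal to the original block except with probability at most $\beta_x(h)$. Since $3B\beta_x(\ell)\to0$, we may treat the $3B$ blocks as independent when proving statements in probability.

**Covariance inequality** (Davydov, 1968). If $y_t$ is a function of $(f_t,r_t)$, then $|\operatorname{Cov}(y_0,y_h)|\le C\beta_x(h)^{1/2}\|y_0\|_4^2$. The mean of $y_t$ over a group of blocks therefore has variance at most $C\|y_0\|_4^2/T$.

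Assumption 1(iii) gives $\|\mu_2\|^2\le L\|V_{22}\|$, so that $\operatorname{tr}S\le CN$. Throughout, $T$ is large, and a prime denotes transposition without conjugation.

### 6.1 Proof of Lemma 1

Let $w=NV_{22}^{-1}\alpha=(V_{22}/N)\phi$, so that $\|w\|^2=O(N)$. The first-order condition for $\theta$ gives $\beta'w=0$. Hence
$$\delta^2=\frac{w'V_{22}w}{N^2}=\frac{w'\Sigma_\epsilon w}{N^2}=O\big(\|\Sigma_\epsilon\|/N\big).\qquad\blacksquare$$

### 6.2 Proof of Lemma 2

We fit a matrix to truncated quadratic forms, in the spirit of Catoni (2016). Let $\bar c=160L^4$ and $S_1=S+C_1\tau I$, where $C_1\ge1$ is chosen below. Let $\psi(u)$ be the second-group mean of $\min\{(u'r_t)^2,\bar c\}$, and put
$$\Psi(u)=\psi(u)+C_1\tau\|u\|^2,\qquad \mathcal E=\{u:u'S_1u\le4\},\qquad X=\sup_{u\in\mathcal E}|\psi(u)-E\psi(u)|.$$
For $u\in\mathcal E$, we have $|E\psi(u)-u'Su|\le E(u'r_t)^4/\bar c\le1/10$.

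Fix an integer $h$ and split the second group into $h$ subsamples by taking every $h$-th date. Each has at least $cT/h$ observations. Coupling each subsample with an i.i.d. one changes the expected supremum by at most $\bar c\,\beta_x(h)$.

The function $\min(x^2,\bar c)$ is $2\sqrt{\bar c}$-Lipschitz and vanishes at zero. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum for an i.i.d. sample of size $n$ is at most
$$8\sqrt{\bar c}\;E\sup_{u\in\mathcal E}\Big|\frac1n\sum_t e_t\,u'r_t\Big|\le16\sqrt{\bar c\operatorname{tr}(S_1^{-1}S)/n},$$
where the $e_t$ are independent random signs. Since $\operatorname{tr}(S_1^{-1}S)\le CT/C_1$,
$$EX\le\bar c\,\beta_x(h)+C\sqrt{h/C_1}.$$
Choose $h$ and then $C_1$ so that $EX\le1/20$.

Now replace the $B$ blocks by independent ones, which changes $EX$ by $o(1)$. Changing one block changes $X$ by at most $\bar c/B$. The Efron–Stein inequality gives $\operatorname{Var}X\le\bar c^2/B\to0$. Thus, with probability tending to one,
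$$\sup_{u\in\mathcal E}|\Psi(u)-u'S_1u|\le1/5. \tag{7}$$

Fix an enumeration of the rational positive definite matrices. Let $M_0$ be the first one such that $|\Psi(u)-1|\le1/4$ whenever $u'M_0u=1$, and let $M_0=I$ if there is none. Under (7), every rational matrix close enough to $S_1$ qualifies.

Let $u'M_0u=1$. If $u\notin\mathcal E$, monotonicity of $\Psi$ along rays and (7) give $\Psi(u)\ge4-1/5$, a contradiction. Hence $u\in\mathcal E$, and $u'S_1u\in[1/2,3/2]$. The matrix $M=2M_0$ therefore satisfies $S_1\preceq M\preceq4S_1$, which proves the first claim.

It follows that $\operatorname{tr}(M^{-1}S)\le\operatorname{tr}S/\tau\le CT/(1+\xi)$. Since $\kappa\le\tau$, we also have $A\preceq I$. Finally, $S+\kappa I\succeq(1+\kappa)I/L$ and $\tau=(1+\kappa)(1+\xi)/\xi$, so
$$S+\tau I\preceq\{1+L(1+\xi)/\xi\}(S+\kappa I).$$
This gives the lower bound on $A$. $\blacksquare$

### 6.3 Proof of Proposition 1

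The proof uses two lemmas. Let $\mathsf E$ be a centered real random square matrix, with covariance tensor $(E[\mathsf E_{ij}\mathsf E_{kl}])_{i,j,k,l}$. We say that $\mathsf E$ has *type $(\sigma^2,d)$* if the following holds for each $q=0,\dots,4$: contracting any $4-q$ indices of this tensor with complex unit vectors leaves a tensor of Frobenius norm at most $\sigma^2d^{q/4}$.

**Lemma 3.** *Let $\mathsf E_1,\dots,\mathsf E_n$ be i.i.d. of type $(\sigma^2,d)$. Let $u,v$ be complex vectors and $Q$ a complex matrix. If $1\le j\le n/2$ and $8j\le d^{1/80}$, then*
$$E\big|\mathbb U_j[u'\mathsf E_1Q\mathsf E_2Q\cdots Q\mathsf E_jv]\big|^2\le4\,\|u\|^2\|v\|^2\|Q\|^{2j-2}\Big(\frac{2\sigma^2}{n}\Big)^jd^{\,j-1}.$$

**Proof of Lemma 3.** By scaling, let $\sigma=\|u\|=\|v\|=\|Q\|=1$. Denote the kernel by $h$. It is linear in each centered argument, so tuples with different index sets are uncorrelated. The second moment equals
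$$\frac{(n-j)!}{n!}\sum_{\pi}I_\pi,\qquad I_\pi=E\Big[h(\mathsf E_1,\dots,\mathsf E_j)\,\overline{h(\mathsf E_{\pi(1)},\dots,\mathsf E_{\pi(j)})}\Big],$$
where $\pi$ runs over the permutations of $\{1,\dots,j\}$. The prefactor is at most $(2/n)^j$.

Consider the multigraph formed by the two paths $1,\dots,j$ and $\pi(1),\dots,\pi(j)$. It has no loops, and its degrees $q_i\le4$ sum to $4(j-1)$. By independence, $I_\pi$ is a tensor contraction on this graph. Each vertex carries the covariance tensor, each edge carries $Q$ or $\bar Q$, and the four remaining indices are contracted with $u,v,\bar u,\bar v$.

Fix any order of the vertices. View the tensor at a vertex as a linear map from the edges leading to earlier vertices to the edges leading to later ones. Contract the vertices in this order. Each step applies one of these maps, tensored with an identity, and the edge matrices have norm one. Hence $|I_\pi|$ is at most the product of the operator norms of the maps.

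The norm at vertex $i$ is at most its Frobenius norm, and so at most $d^{q_i/4}$. If exactly one edge leads to an earlier vertex, the norm is a supremum over one more contraction with a unit vector, and so is at most $d^{(q_i-1)/4}$. If $G$ vertices are of this kind, then
$$|I_\pi|\le d^{\,j-1-G/4}.$$

Suppose that $s$ edges of the first path are not edges of the second. Then at least $s$ vertices are joined to some neighbor by a single edge. A vertex has at most four distinct neighbors. In a uniformly random order, a given neighbor is its only earlier neighbor with probability at least $3!/5!=1/20$. Some order therefore has $G\ge s/20$, and
$$|I_\pi|\le d^{\,j-1-s/80}.$$

The second path is obtained by cutting the first at $s$ edges and then ordering and orienting the $s+1$ pieces. The number of such $\pi$ is at most $\binom{j-1}{s}(s+1)!\,2^{s+1}\le2(4j)^s$. Consequently,
$$\sum_\pi|I_\pi|\le2d^{\,j-1}\sum_{s\ge0}\big(4jd^{-1/80}\big)^s\le4d^{\,j-1}.\qquad\blacksquare$$

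**Lemma 4.** *Fix $M\succeq S$, and suppose that Assumption 1(i)–(ii) holds and that $E\|z_t\|^2\le Cd$ with $d\ge1$. Then $Z_i-EZ_i$ has type $(C'/\ell,d)$, where $C'$ depends only on $C$, $K$ and $L$.*

**Proof of Lemma 4.** Assumption 1(ii) and $M\succeq S$ give $\|u'z_t\|_8\le C\|u\|$ for all complex $u$. If $z^*$ is an independent copy of $z_t$, conditioning on $z^*$ and applying Minkowski's inequality gives
$$\|z_t'z^*\|_8\le C\Big(\sum_i\|z^*_i\|_8^2\Big)^{1/2}\le C\sqrt d .$$

Let $\nu_h$ be the law of $(z_0,z_h)$ minus the product of its marginals. The covariance tensor of $Z_i$ is
$$\frac1\ell\sum_{|h|<\ell}\Big(1-\frac{|h|}\ell\Big)\int z\otimes z\otimes\tilde z\otimes\tilde z\;d\nu_h(z,\tilde z).$$
Contract $4-q$ indices of one integral with unit vectors. The squared Frobenius norm of the result is $\iint X_1X_2X_3X_4\,d\nu_h\,d\nu_h$. Here $q$ of the factors are inner products between a vector from each copy, and the others have the form $(u'z)\overline{(u'z^*)}$.

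The measure $|\nu_h|$ has mass at most $2\beta_x(|h|)$, with the convention $\beta_x(0)=1$. It is dominated by the sum of two probability measures whose marginals are the stationary law. The Cauchy–Schwarz and Hölder inequalities thus bound the double integral by
$$4\beta_x(|h|)\prod_{i=1}^4\|X_i\|_8\le C\beta_x(|h|)\,d^{q/2}.$$
Taking square roots and using $\sum_h\beta_x(h)^{1/2}\le C$ completes the proof. $\blacksquare$

**Proof of Proposition 1.** Treat the blocks as independent, and condition on a matrix $M$ for which the conclusions of Lemma 2 hold. Let $\bar Z=EZ_i$ and $\mathsf E_i=Z_i-\bar Z$. The lower-right block of $\bar Z$ is $A$, and $\|\bar Z\|\le C$. Let $u,v$ be coordinate vectors corresponding to components of $g_t$, and let $c_u,c_v\in\mathbb R^N$ be the lower parts of $\bar Zu$ and $\bar Zv$.

*Bias.* We have $\Gamma_{uv}=c_u'A^{-1}c_v$ and $E\hat\Gamma_{uv}=c_u'\varphi(A)c_v$. Since $0\preceq\Gamma\preceq E[g_tg_t']$,
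$$|E\hat\Gamma_{uv}-\Gamma_{uv}|=|c_u'A^{-1}p(A)c_v|\le C\max_{[\lambda_*,1]}|p|. \tag{8}$$

*Stochastic error.* Let $Q=\operatorname{diag}(0,(\zeta I-A)^{-1})$ and $P=\Pi/\zeta$. For large $|\zeta|$,
$$\sum_{i\ge0}(\bar ZP)^i=I+\bar ZQ,\qquad\sum_{i\ge0}P(\bar ZP)^i=Q,\qquad\sum_{i\ge0}(P\bar Z)^i=I+Q\bar Z .$$
Substitute $Z_i=\bar Z+\mathsf E_i$ in (2) and collect the terms with exactly $j$ centered factors. The three series sum the runs of $\bar Z$ before, between and after these factors. A product containing $l+1$ factors $\Pi$ has coefficient $\varphi_l=(2\pi\mathrm i)^{-1}\oint\varphi(\zeta)\zeta^{-l-1}d\zeta$, and this integral vanishes for $l=-1$ and for $l\ge k$. Hence
$$\hat\Gamma_{uv}-E\hat\Gamma_{uv}=\frac1{2\pi\mathrm i}\oint\varphi(\zeta)\sum_{j=1}^{k+1}\mathbb U_j\big[u'(I+\bar ZQ)\mathsf E_1Q\cdots Q\mathsf E_j(I+Q\bar Z)v\big]\,d\zeta .$$
The integrand is analytic outside the spectrum of $A$. We may therefore integrate over any circle $\mathcal C$ surrounding $[\lambda_*,1]$.

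Take $d=T/\xi_0$ if $\xi\ge\xi_0$, and $d=T$ otherwise. By Lemma 2, $E\|z_t\|^2\le Cd$, with $C$ not depending on $\xi_0$. Since $k=O(\log T)$, Lemma 3 applies with $n=B$ to every $j\le k+1$. Lemma 4 and Minkowski's inequality give
$$\|\hat\Gamma_{uv}-E\hat\Gamma_{uv}\|_2\le\frac{C_2}{\sqrt T}\,\max_{\mathcal C}|\varphi|\,\sum_{j=0}^{k}\Big(\frac{C_2d}{T}\Big)^{j/2}. \tag{9}$$
The constant $C_2$ depends only on $K$, $L$, the length of $\mathcal C$ and its distance from $[\lambda_*,1]$.

*Case $\xi\ge\xi_0$.* Here $\lambda_*=c_0$. Use the circle $|\zeta-1|=1-c_0/2$. It lies at distance $c_0/2$ from $[c_0,1]$, and on it the filter (3) has $|\varphi|\le4/c_0$. Choose $\xi_0=\max(1,4C_2)$. Then (9) is $O(T^{-1/2})$, and (8) is at most $C(1-c_0)^k\le C/T$.

*Case $\xi<\xi_0$.* Use the circle $|\zeta|=2$. The bound $|\mathsf T_k(x)|\le(2|x|+1)^k$ gives $|\varphi|\le23^k$ on this circle. So (9) is at most $C^{k+1}T^{-1/2}$, which is $O(T^{-1/4})$ for small enough $\varepsilon$. Moreover,
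$$\mathsf T_k\Big(\frac{1+\lambda_*}{1-\lambda_*}\Big)\ge\frac12\Big(\frac{1+\sqrt{\lambda_*}}{1-\sqrt{\lambda_*}}\Big)^k\ge\frac12e^{2k\sqrt{\lambda_*}} .$$
Since $\lambda_*\ge c_0\xi/\xi_0$, the bias (8) is $O(T^{-\varepsilon\sqrt{c_0\xi/\xi_0}})$. Both errors are $O(T^{-c_1\sqrt\xi})$ for $c_1=\min(\varepsilon\sqrt{c_0},1/4)/\sqrt{\xi_0}$.

Finally, the sample mean of $f_t$ has error $O_p(T^{-1/2})$. The map (5), with its denominator truncated, is Lipschitz on bounded sets. $\blacksquare$

### 6.4 Proof of Proposition 2

*Construction.* Let $\lambda_0<\dots<\lambda_k$ be the extreme points of $\mathsf T_k$, transported affinely to $[\underline\lambda,\overline\lambda]$. These are the $k+1$ special entries of $D$. Take $h_i$ proportional to $1/\prod_{j\ne i}(\lambda_i-\lambda_j)$, scaled so that $\sum_i|h_i|/(\lambda_i+\kappa)=\bar q$. These weights alternate in sign and annihilate all polynomials of degree less than $k$.

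Let $v^\pm$ have coordinates $\sqrt{h_i^\pm}$, where $h_i^\pm$ are the positive and negative parts of $h_i$. Then $q^++q^-=\bar q$. Since $\kappa\le\underline\lambda$, we also have $\sum_i|h_i|/\lambda_i\le2\bar q\le1$.

*Separation.* Let $p_*$ be the transported Chebyshev polynomial, normalized by $p_*(-\kappa)=1$. The function $(1-p_*(\lambda))/(\lambda+\kappa)$ is a polynomial of degree $k-1$. Thus
$$|q^+-q^-|=\Big|\sum_i\frac{h_i\,p_*(\lambda_i)}{\lambda_i+\kappa}\Big|=\bar q\Big/\mathsf T_k\Big(1+\frac{2(\underline\lambda+\kappa)}{\overline\lambda-\underline\lambda}\Big).$$
The argument is at most $1+8\underline\lambda/\overline\lambda$, and $\mathsf T_k(1+y)\le e^{k\sqrt{2y}}$ for $y\ge0$. This proves part 2.

*Reduction to a Gram matrix.* Let $X$ be the $T\times n$ data matrix before rotation, divided by $\overline\lambda^{1/2}$. Given $X$, the law of $XO'$ depends only on $XX'$. It suffices to compare the two laws of $XX'$.

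The columns of $X$ are independent. Among them, $32T$ are standard normal vectors $x_1,\dots,x_{32T}$ in $\mathbb R^T$. The special columns are $y_i\sim\mathcal N(\sqrt{\sigma_i}\,s,\;t_iI)$, with $t_i=\lambda_i/\overline\lambda\in(0,1]$. Interpolate between the two hypotheses by
$$\sigma_i(w)=\{wh_i^++(1-w)h_i^-\}/\overline\lambda,\qquad 0\le w\le1 .$$
For real symmetric $\Theta$, let $\chi_w(\Theta)=E\exp(\mathrm i\operatorname{tr}\Theta XX')$ and $G_t=2\mathrm i\Theta(I-2\mathrm it\Theta)^{-1}$. The column $y_i$ contributes to $\chi_w$ the factor
$$\det(I-2\mathrm it_i\Theta)^{-1/2}\exp\big(\sigma_i\,s'G_{t_i}s/2\big).$$

*Cancellation.* Iterating the identity $G_t=G_1+(t-1)G_1G_t$ gives
$$G_t=\sum_{l<k}(t-1)^lG_1^{l+1}+(t-1)^kG_1^kG_t .$$
The weights $h_i$ annihilate the first sum. Writing $e_1,\dots,e_T$ for the standard basis, we obtain
$$\partial_w\chi_w=\chi_w\sum_{i=0}^k\frac{h_i(t_i-1)^k}{2\overline\lambda}\sum_{j=1}^T(s'G_1^ke_j)(e_j'G_{t_i}s). \tag{10}$$

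*Representation of the remainder.* For a standard normal vector $x$,
$$E[(xx'-I)e^{\mathrm ix'\Theta x}]=G_1\,Ee^{\mathrm ix'\Theta x}.$$
Inserting the variable
$$U_j=\mathbb U_k\big[s'(x_1x_1'-I)\cdots(x_kx_k'-I)e_j\big]$$
in the expectation defining $\chi_w$ therefore multiplies it by $s'G_1^ke_j$. Differentiating with respect to the mean of $y_i$ shows that inserting
$$Y_{ij}=(y_{ij}-Ey_{ij})/(t_i\sqrt{\sigma_i})$$
multiplies it by $e_j'G_{t_i}s$. The variables $U_j$ and $Y_{ij}$ involve different columns, so both can be inserted at once. Hence, for $0<w<1$, (10) is the Fourier transform of a signed measure with variation norm at most
$$\sum_{i,j}\frac{|h_i|}{2\overline\lambda}\,\frac{\|U_j\|_2}{\sqrt{t_i\sigma_i(w)}}. \tag{11}$$

The covariance tensor of $xx'-I$ has entries $\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ in Kronecker notation, so this matrix has type $(2,T)$. Lemma 3, with $32T$ observations and $Q=I$, gives
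$$\|U_j\|_2^2\le\frac4T\,8^{-k}\|s\|^2\le T^{-4}\|s\|^2 .$$
Each $\sigma_i(w)$ equals $w|h_i|/\overline\lambda$ or $(1-w)|h_i|/\overline\lambda$. Integrate (11) over $w$ and use uniqueness of Fourier transforms. The difference of the two laws has variation norm at most
$$\frac{\|s\|}{T}\sum_{i=0}^k\sqrt{|h_i|/\lambda_i}\le\frac{\sqrt{k+1}\,\|s\|}{T}.\qquad\blacksquare$$

### 6.5 Proof of Theorem 1

*Upper bound.* We have $\|H\|\le C$. The maps in (1) are Lipschitz on bounded sets where $H_{mm}\succeq I/(2L)$. If $\hat H_{mm}$ violates this inequality, then $\|\hat H-H\|\ge1/(2L)$, while the error of the zero estimate is bounded. Part 1 thus follows from Proposition 1.

For part 2 we use Le Cam's argument. Suppose two mixtures are within total variation $1/4$, and a functional is constant on the components of each. Then every estimator errs by at least half the gap between the two values, with probability at least $3/8$, under some component. If $\Delta$ has opposite signs on the two mixtures, every selection rule errs with that probability under some component.

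*The term $T^{-1/2}$.* Let $f_t$ be i.i.d. $\mathcal N(0,I_2)$ and $r_{it}=\sqrt N(\pi_i+f_{it})$ for $i=1,2$. Let the other returns be independent standard normal variables. Then
$$\theta_a=\pi_1,\qquad\delta_a^2=\frac{\pi_2^2}{1+\gamma},\qquad\Delta=\frac{\pi_2^2-\pi_1^2}{1+\gamma}.$$
Compare $(\pi_1,\pi_2)=(1,1+h)$ with $(1+h,1)$, where $h=1/(3\sqrt T)$. Both laws are in $\mathcal P$, and the samples are within total variation $1/4$. All three functionals differ by at least $cT^{-1/2}$, and $\Delta$ changes sign. This settles the case $\xi>1/64$, in which $T^{-70\sqrt\xi}\le T^{-1/2}$.

*The term $T^{-70\sqrt\xi}$.* Let $\xi\le1/64$, so that $N\ge64T$. Apply Proposition 2 with
$$n=N-3,\qquad\underline\lambda=1+\kappa,\qquad\overline\lambda=N/(32T).$$
Then $\underline\lambda/\overline\lambda=32\xi\le1/2$. Since $k\le3\log T$,
$$|q^+-q^-|\ge\bar q\,T^{-70\sqrt\xi}. \tag{12}$$

Let $f_{1t}$, $f_{2t}$ and a latent factor $\omega_t$ be standard normal. Let $\epsilon_{0t}\sim\mathcal N(0,\underline\lambda)$ and $\epsilon_t\sim\mathcal N(0,D)$. All these variables are independent, also across dates. Put $q_0=\bar q/2$ and $v_0^2=q_0(\underline\lambda+\kappa)$. For $0<\eta\le\bar q$ and an orthogonal matrix $O$, define
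$$\begin{aligned}r_{1t}&=\sqrt N(1+f_{1t}+\eta\omega_t),& r_{3t}&=v_0(\omega_t-1)+\epsilon_{0t},\\ r_{2t}&=\sqrt N(1+f_{2t}-\eta\omega_t),& (r_{4t},\dots,r_{Nt})'&=O\{(1+\omega_t)v^\pm+\epsilon_t\}.\end{aligned} \tag{13}$$

Mix over a uniform $O$. The law of $(f_t,\omega_t,\epsilon_{0t})_{t\le T}$ is the same under both signs. Condition on these variables and apply Proposition 2 with $s_t=1+\omega_t$. As $E\|s\|\le\sqrt{2T}$, the total variation between the two mixtures tends to zero.

We next compute $H$, writing $q$ for $q^\pm$. In this calculation, the friction acts like independent noise of variance $\kappa$ added to each return. Put
$$\pi=\frac{q-q_0}{1+q_0+q},\qquad\sigma^2=1+\gamma+\frac{2\eta^2}{1+q_0+q}.$$
By the Sherman–Morrison formula, the portfolio of assets $3,\dots,N$ that mimics $\omega_t$ has mean $\pi$ and residual variance $1/(1+q_0+q)$. The maximal squared Sharpe ratio of these assets is $q_0+q-(q-q_0)\pi$.

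The portfolio $(r_{1t}+r_{2t})/\sqrt{2N}$ has mean $\sqrt2$ and variance $1+\gamma$. The portfolio $(r_{1t}-r_{2t})/\sqrt{2N}$, hedged with assets $3,\dots,N$, has mean $-\sqrt2\eta\pi$ and variance $\sigma^2$. These two portfolios are uncorrelated with each other and with assets $3,\dots,N$. Their covariances with $f_t$ are $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. Therefore
$$H_{11}=H_{22}=\frac12\Big(\frac1{1+\gamma}+\frac1{\sigma^2}\Big),\qquad H_{10}=\frac1{1+\gamma}-\frac{\eta\pi}{\sigma^2},\qquad H_{20}=\frac1{1+\gamma}+\frac{\eta\pi}{\sigma^2},$$
$$H_{00}=\frac2{1+\gamma}+\frac{2\eta^2\pi^2}{\sigma^2}+q_0+q-(q-q_0)\pi .$$
None of these depends on $O$. Uniformly in $q\in[0,\bar q]$, $\eta\in(0,\bar q]$ and $\gamma\in[0,1]$, we obtain
$$\Delta=\frac{8\eta\pi}{1+\gamma+\sigma^2},\qquad\frac{\partial\theta_a}{\partial q}=-\eta\{1+O(\bar q)\},\qquad\frac{\partial\delta_m^2}{\partial q}=1+O(\bar q).$$
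Fix a sufficiently small absolute constant $\bar q$. Since $q_0$ is the midpoint of $q^+$ and $q^-$, the sign of $\Delta$ differs between the two hypotheses, and
$$|\Delta^\pm|\ge c\eta|q^+-q^-|,\qquad|\theta_a^+-\theta_a^-|\ge c\eta|q^+-q^-|,\qquad|(\delta_m^2)^+-(\delta_m^2)^-|\ge c|q^+-q^-|. \tag{14}$$

It remains to check that each economy (13) belongs to $\mathcal P$. It is i.i.d. Gaussian, which gives Assumption 1(i)–(ii). It has $V_{22}\succeq I$ and $H_{mm}\ge1/4$. Since $v_0^2+\|v^\pm\|^2\le\overline\lambda$ and $32T\overline\lambda\le N$, it has $\operatorname{tr}V_{22}\le6N$. Its frictionless squared Sharpe ratio is given by the formula for $H_{00}$ with $\gamma=0$ and with $q_0$ and $q$ at most doubled, so it is bounded.

Taking $\eta=\bar q$ in (12) and (14) gives the second term. The larger of the two lower bounds is at least half their sum. $\blacksquare$

### 6.6 Proof of Theorem 2

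*Part 1.* Apply the covariance inequality to each entry of the sample moments. The first-group estimators satisfy
$$\|\hat V_{21}-V_{21}\|=O_p(\sqrt{N/T}),\qquad\|\hat V_{11}-V_{11}\|=O_p(T^{-1/2}).$$
Since $\|V_{21}\|\le C\sqrt N$, it follows that $\|\hat\beta-\beta\|=O_p(\sqrt{N/T})$. Assumption 2 then gives $\|W\|=O_p(N^{-1/2})$ and
$$\|I-W'\beta\|=\|W'(\hat\beta-\beta)\|=O_p(T^{-1/2}).$$
Treat the blocks as independent and condition on $W$. Then
$$\operatorname{Var}(u_t)=(I-W'\beta)V_{11}(I-W'\beta)'+W'\Sigma_\epsilon W,$$
so that
$$\varsigma:=\{\operatorname{tr}\operatorname{Var}(u_t)\}^{1/2}=O_p\big(T^{-1/2}+\sqrt{\Lambda/N}\big).$$

The estimator $\hat\Gamma$ is bilinear in the components of $g_t$. Consequently, like $H$, the estimator $\hat H$ is unchanged when constants are added to the factors. When the factors are multiplied by a scalar, its blocks $F0$ and $FF$ are multiplied by that scalar and by its square.

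If $\varsigma=0$, these blocks of $H^u$ and $\hat H^u$ vanish. Otherwise, the pair $((u_t-Eu_t)/\varsigma,\;r_t)$ satisfies Assumption 1(i)–(iii) with the same $L$. Proposition 1, whose proof uses only the last two groups of blocks, gives
$$\|\hat H^u_{F0}-H^u_{F0}\|+\|\hat H^u_{FF}-H^u_{FF}\|=(\varsigma+\varsigma^2)\,O_p\big(T^{-1/2}+T^{-c_1\sqrt{T/N}}\big).$$

The variables $f_t$, $u_t$ and $W'r_t=f_t-u_t$ have variances of order $O_p(1)$ and satisfy the moment equivalence of Assumption 1(ii). The sample moments in (6) therefore have errors $O_p(T^{-1/2})$. The Lipschitz argument of Section 6.5 completes the proof of part 1.

*Part 2.* The first pair of economies in Section 6.5 has $\|\Sigma_\epsilon\|\le1$ and belongs to $\mathcal P(\Lambda)$. It gives the term $T^{-1/2}$. This term dominates if $\Lambda<N/T$ or $T/N>1/64$.

In the remaining case, use (13) with $\gamma=0$ and $\eta=\bar q\sqrt{\Lambda/N}$. There $V_{11}=I$, $\beta'\beta=NI$ and
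$$\|\Sigma_\epsilon\|\le2N\eta^2+v_0^2+\|v^\pm\|^2+\overline\lambda\le2\bar q^2\Lambda+2\overline\lambda\le\Lambda, \tag{15}$$
because $\overline\lambda=N/(32T)\le\Lambda/32$. These economies belong to $\mathcal P(\Lambda)$, and (12) and (14) give the claim.

*Part 3.* Use (13) with the same $\eta$ and with $\overline\lambda=(\log^2T)/32$. Then $2\le\overline\lambda\le\min(N/T,\Lambda)/32$ for large $T$, so the trace bound and (15) remain valid. Proposition 2 gives $|q^+-q^-|\ge\bar qe^{-70}$. By (14), each squared distance differs by a fixed positive amount between two mixtures whose total variation tends to zero. $\blacksquare$

Corollary 1 follows from Theorem 1, using the symmetry between the two models. Corollary 2 follows from Theorem 2, because $T^{-c\sqrt{T/N}}$ vanishes faster than any power of $T$ when $\nu<1$ and tends to one when $\nu>1$.
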